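# Temporal-Difference Learning with Deep ReLU Networks Does Not Diverge

Claude

*Autonomous unpublished manuscript*

**Abstract.** On-policy temporal-difference (TD) learning can diverge for a specially designed nonlinear model. We prove that it cannot diverge for a ReLU network. On any finite Markov reward process, the value error along the TD flow never exceeds a constant multiple of its initial value. The constant depends only on the architecture, the number of states and the discount factor. The bound holds at every depth, width and initialization, and needs no projection, regularization or reversibility. A matching bound holds with high probability for TD(0) on a single trajectory with decaying step sizes. The proof rests on an averaged form of Euler's identity that is valid for semialgebraic models, homogeneous or not.

## 1 Introduction

TD learning [1] with a neural network is the standard way to estimate values in deep reinforcement learning. Yet it has not been established that the estimates stay bounded, even with a fixed policy, on-policy data and infinitesimal steps. There are two obstacles. First, the TD update is in general not the gradient of any loss. Second, boundedness is false for general nonlinear models. Tsitsiklis and Van Roy [2], who proved convergence for linear models, also gave a smooth model whose values spiral to infinity. To our knowledge, it has remained open whether a ReLU network can do the same.

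Most existing guarantees take the width to be large, modify the algorithm, or restrict the environment. For ordinary networks in arbitrary environments, Brandfonbrener and Bruna [3] showed that the values keep returning to a bounded set. This still allows larger and larger excursions between returns. In this paper we rule out such excursions.

### 1.1 Main Results

**Main Stability Result (Informal).** *Train a ReLU network of any depth and width by the on-policy TD flow. Then, from every initialization,*
$$\sup_{t\ge0}\ \text{value error}(t)\ \le\ C\cdot\text{value error}(0),$$
*where $C$ does not depend on the features, rewards, transition matrix or initial weights.*

**Range of models and algorithms.** The result allows biases, convolutions, skip connections, shared weights, max pooling and layer normalization. The network need not be able to represent the true value function. We treat both the continuous flow and the sampled algorithm with Markovian data.

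**Comparison with earlier results.** Table 1 summarizes the differences.

| Result | Setting | Conclusion |
|---|---|---|
| [2] | Linear models | Convergence |
| [2] | A smooth nonlinear model | Divergence |
| [4–7] | Very wide or lazily scaled networks | Convergence or small error |
| [3] | Homogeneous networks | Bounded $\liminf$ of the error |
| **This paper** | **All ReLU networks** | **Bounded $\sup$ of the error** |

*Table 1: Guarantees for on-policy TD.*

## 2 Related Work

**Wide networks.** Neural TD has been analyzed near its linearization [4–7] and in the mean-field limit [7, 8]. Feature evolution under TD is studied in [9].

**Special environments and modified algorithms.** TD is a gradient method when the chain is reversible [10]. Stability can also be obtained through gradient corrections [11], or through normalization combined with regularization [12].

**Semialgebraic geometry.** Lemma 5.5 is a variant of estimates from the theory of Lipschitz stratifications [13, 14], which was treated over non-archimedean fields in [15]. Extension results like Lemma 5.3 are standard in valued differential algebra [16]. We prove the versions that we need.

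The closest work is [3]. For homogeneous models it uses Euler's identity to prove $\liminf_t\|V_{\theta(t)}\|_\mu\le\|r\|_\mu/(1-\gamma)$. In supervised learning, Wang and Ma [17] use the same identity to bound the squared parameter norm by a cumulative loss, and then absorb the polynomial growth of gradients with a decaying step size. We use that step-size argument in Appendix E.

## 3 Preliminaries

### 3.1 Notations

We write $|\cdot|$ for the Euclidean norm. A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities. A function is semialgebraic if its graph is.

### 3.2 Problem Setup

Let $P$ be an irreducible transition matrix on $n$ states, with stationary distribution $\mu$. Let $r\in\mathbb R^n$ be the reward and $\gamma\in[0,1)$ the discount factor. Put $A=I-\gamma P$, so that the true value function is $V^*=A^{-1}r$.

State $s$ has a feature vector $\phi_s$, and the model predicts $V_\theta(s)=V(\phi_s;\theta)$, where $\theta\in\mathbb R^p$. Define
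$$E_\theta=V_\theta-V^*,\qquad \mathcal E(\theta)=\|E_\theta\|_\mu,$$
where $\|\cdot\|_\mu$ is the norm of $L^2(\mu)$. Jensen's inequality gives $\|PE\|_\mu\le\|E\|_\mu$, and hence
$$\langle AE,E\rangle_\mu\ge(1-\gamma)\|E\|_\mu^2,\qquad \|AE\|_\mu\le2\|E\|_\mu. \tag{1}$$

### 3.3 Models

**Assumption 3.1.** The function $V$ is continuous. There are finitely many continuously differentiable semialgebraic functions $B_b(\phi;\theta)$, called *branches*, such that at every point $V$ equals at least one of them.

Define
$$\partial V_\theta(s)=\operatorname{conv}\{\nabla_\theta B_b(\phi_s;\theta):B_b(\phi_s;\theta)=V_\theta(s)\}.$$

For a ReLU network, the branches are the polynomials obtained by fixing each gate to $0$ or $1$. The set $\partial V_\theta(s)$ contains the Clarke subdifferential. It also contains the output of backpropagation for any convention $\mathrm{ReLU}'(0)\in[0,1]$, because that output is affine in each gate separately. Max pooling adds further branches. Layer normalization with a positive constant under the square root is smooth and semialgebraic.

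### 3.4 Learning Algorithms

The **TD flow** consists of the absolutely continuous curves satisfying, for almost every $t$,
$$\dot\theta=\sum_s\mu_s\,(r+\gamma PV_\theta-V_\theta)(s)\,g_s=-\sum_s\mu_s\,(AE_\theta)(s)\,g_s,\qquad g_s\in\partial V_\theta(s). \tag{2}$$

**TD(0)** follows one trajectory $(s_k)_{k\ge k_0}$ of the chain:
$$\theta_{k+1}=\theta_k+\eta_k\big(r(s_k)+\gamma V_{\theta_k}(s_{k+1})-V_{\theta_k}(s_k)\big)g_k. \tag{3}$$
Here $g_k\in\partial V_{\theta_k}(s_k)$ is a measurable function of the history up to $s_k$.

## 4 Value Error Bounds

Assumption 3.1 is our only condition on the model.

**Theorem 4.1 (TD flow).** *There is a constant $C$, depending only on the branches, $n$ and $\gamma$, with the following property. For all features, rewards, transition matrices and initial weights, every solution of (2) extends to all $t\ge0$ and satisfies*
$$\mathcal E(\theta(t))\le C\,\mathcal E(\theta(0)),\qquad |\theta(t)-\theta(0)|\le C\,\mathcal E(\theta(0))\sqrt t.$$

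Continuous semialgebraic functions on Euclidean space grow at most polynomially [18]. So there is an $N\ge1$ such that, for fixed features, all branch gradients are $O((1+|\theta|)^N)$. For a ReLU network, one can take $N$ to be the number of hidden layers.

**Theorem 4.2 (TD(0)).** *Let $\eta_k=k^{-\alpha}$ with $1-\frac1{8N}\le\alpha\le1$. Fix the Markov reward process, the features, a point $\theta_{\rm init}$, a number $R>\mathcal E(\theta_{\rm init})$ and $\delta>0$. For all sufficiently large $k_0$, the iterates (3) started at $\theta_{k_0}=\theta_{\rm init}$ satisfy*
$$\mathbb P\Big(\sup_{k\ge k_0}\mathcal E(\theta_k)\le CR\Big)\ge1-\delta,$$
*where $C$ depends only on the branches, $n$ and $\gamma$.*

Both bounds hold over an infinite horizon. Neither assumes that the weights stay bounded.

## 5 Proof Sketch

### 5.1 Outline

We deduce both theorems from a statement about curves that mix the gradients of finitely many functions. Fix $C^1$ semialgebraic functions $f_1,\dots,f_M$ of $\theta\in\mathbb R^p$ and a parameter vector $\omega$. We suppress $\omega$ in the notation.

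**Definition 5.1.** A *gradient path with tolerance $\varepsilon$* consists of an absolutely continuous curve $\theta:[0,\tau]\to\mathbb R^p$, a positive continuous function $\ell$ on its image, and integrable functions $m,w$ of time. For almost every $t$ there must be a finite list of numbers $u_j$, indices $i_j$ and points $\vartheta_j$ such that
$$\dot\theta=-\sum_ju_j\nabla f_{i_j}(\vartheta_j),\qquad m=\ell\sum_j|u_j|,\qquad w=\sum_ju_jf_{i_j}(\vartheta_j),$$
$$|f_{i_j}(\vartheta_j)|\le\ell,\qquad |\vartheta_j-\theta|\le1,\qquad |\nabla f_{i_j}(\vartheta_j)|\,|\vartheta_j-\theta|\le\varepsilon\ell.$$

**Theorem 5.2.** *For every $c>0$ there are $\varepsilon,C>0$ such that, for every $\omega$ and every gradient path with tolerance $\varepsilon$:*

*(a) $|\theta(\tau)-\theta(0)|^2\le C\int_0^\tau m\,dt$.*

*(b) If $w\ge cm$ almost everywhere, then $\ell(\theta(\tau))\le C\,\ell(\theta(0))$.*

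If the $f_i$ are homogeneous of one positive degree and $\vartheta_j=\theta$, Euler's identity makes $\frac{d}{dt}|\theta|^2$ a negative multiple of $w$. We need such an identity at every location and scale, without homogeneity. We obtain it by replacing the radial field $\theta$ with $D\theta$, where $D$ is a derivation of a non-archimedean field. The operator $t\,\frac{d}{dt}$ on power series is a useful picture, since it acts on every leading term as a dilation.

### 5.2 Derivations and Their Properties

Suppose Theorem 5.2 fails. Take a counterexample for each $C=1/\varepsilon=1,2,\dots$ and form their ultraproduct along a nonprincipal ultrafilter. This gives one gradient path with infinitesimal tolerance over the real closed field $\mathbb K$ of hyperreal numbers. It suffices to show that this path satisfies (a) and (b) with some real $C$.

An object is *internal* if it is an ultraproduct of ordinary objects. Internal lists may have hyperinteger length. We use two standard facts [19].

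- **Transfer.** Ordinary theorems hold for internal objects.
- **Saturation.** Countably many internal sets with the finite intersection property have a common point. Equivalently, a countable cover of an internal set by internal sets has a finite subcover.

Over $\mathbb K$, we write $a=O(b)$ if $|a|\le C|b|$ for some real $C$, and $a=o(b)$ if this holds for every real $C>0$. We call $a$ and $b$ *comparable*, written $a\asymp b$, if each is $O$ of the other. By saturation, an $O$-estimate that holds throughout an internal family holds with one constant. Thus $O$- and $o$-estimates for internal families can be summed and integrated.

Let $L_0\subset\mathbb K$ be a countable real closed field containing the coordinates of $\omega$ and the coefficients that define the $f_i$. *Definable* means semialgebraic with coefficients in $L_0$. There are countably many definable sets, and all are internal.

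A *weight* is a homomorphism $\lambda:\mathbb K^\times\to(\mathbb R,+)$ that vanishes on all $a\asymp1$. The comparability classes form a vector space over $\mathbb Q$, and weights are its $\mathbb Q$-linear maps to $\mathbb R$. In particular, let $L$ be a real closed subfield and let $b$ be comparable to no element of $L$. Then $\lambda(b)$ can be reset arbitrarily without changing $\lambda$ on $L$.

A *derivation* is an additive map $D:L\to\mathbb K$, on a countable subfield $L\supset L_0$, that satisfies the product rule and vanishes on $L_0$. It is *bounded* if $Da=O(a)$ for all $a$. It is a *$\lambda$-derivation* if $Da=\lambda(a)a+o(a)$ for all $a\ne0$. We apply $D$ to vectors coordinatewise. A $\lambda$-derivation is bounded and satisfies
$$Dv=\lambda(s)v+o(s)\qquad\text{whenever } s>0,\ |v|=O(s). \tag{4}$$
Indeed, each coordinate of $v$ is either comparable to $s$ or $o(s)$.

**Lemma 5.3 (Extension).** *A bounded derivation, or a $\lambda$-derivation, extends to one of the same kind on any larger countable subfield of $\mathbb K$.*

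**Lemma 5.4 (Chain rule).** *Let $D$ be a derivation on a real closed field containing the coordinates of $\theta$. Then $D(f_i(\theta))=\langle\nabla f_i(\theta),D\theta\rangle$. Moreover, $D\theta$ is tangent to every definable $C^1$ manifold through $\theta$.*

Derivations are not internal. Before summing an estimate, we always replace the varying values of $D$ by an internal expression.

### 5.3 Displacement Estimate

A *sheet* of dimension $j$ is the graph of a definable $C^1$ map $\chi:U\to\mathbb K^{p-j}$, in some definable orthonormal coordinates, with $U\subset\mathbb K^j$ open and $\|\chi'\|\le1/4$. Definable points and $\mathbb K^p$ are sheets. We write $\partial Z=\overline Z\setminus Z$.

**Lemma 5.5 (Lipschitz fields).** *For every sheet $Z$ of dimension $j\ge1$ there are a real $C$ and a definable set $Z'\supset\partial Z$ of dimension less than $j$ with the following property. Let $x\in Z$, let $0<2\sigma<\operatorname{dist}(x,Z')$, and let $e\in T_xZ$ be a unit vector. Then there is an internal $C$-Lipschitz field $X$ on $\mathbb K^p$, tangent to $Z$ along $Z$, such that*
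$$X(x)=\sigma e,\qquad |\langle\nabla f_i,X\rangle|\le C|f_i|\quad\text{everywhere, for all }i.$$

An *arc* is the restriction of the path to a closed interval $I=[t_-,t_+]$. Write $\theta_\pm$ for its endpoints, $\rho$ for its diameter, $T=\int_Im\,dt$ and $W=\int_Iw\,dt$.

**Lemma 5.6 (Area bound).** *For every arc and every internal field $X$ with finite Lipschitz constant,*
$$\int_I\langle X(\theta)-X(\theta_-),\dot\theta\rangle\,dt=O(T).$$

Taking $X(\theta)=\theta$ on subarcs gives $\rho^2=O(T)$, which proves Theorem 5.2(a).

### 5.4 Continuous Time Analysis

Call an arc *flat* if all values of $\ell$ on it are comparable. On a flat arc, $\lambda(\ell)$ is a single real number.

**Lemma 5.7 (Averaged Euler identity).** *For every flat arc and every $\lambda$-derivation defined at its endpoints,*
$$\tfrac12\langle D\theta_-+D\theta_+,\ \theta_+-\theta_-\rangle=-\lambda(\ell)W+o(T).$$

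**Lemma 5.8 (No infinite growth).** *If $w\ge cm$ almost everywhere, then $\ell(\theta_+)=O(\ell(\theta_-))$ on every arc.*

Lemma 5.8 proves Theorem 5.2(b). Its proof uses the freedom in $\lambda$. At a generic level, a path can linger only where $\ell$ behaves like a power of the distance to a sheet. Lemma 5.7 then forces that power to decrease.

### 5.5 Discrete Time Analysis

For TD(0), part (a) bounds the growth of the weights, so the step sizes dominate the growth of the gradients. After we subtract the sampling noise and average over blocks, the iterates form a gradient path to which part (b) applies. Appendix E gives the details.

## 6 Comparison with the Spiral Example

Here is a version of the example in [2]. Take the deterministic cycle on three states, zero rewards, and $V_\theta(s)=e^{a\theta}\cos(\theta+2\pi s/3)$. Then (2) becomes
$$\dot\theta=\tfrac14e^{2a\theta}\big(\sqrt3\,\gamma-(2+\gamma)a\big).$$
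For $\gamma>0$ and small $a>0$, the values diverge. So Assumption 3.1 cannot be weakened to analyticity.

Now approximate this model in $C^1([0,\Theta])$ by a polynomial one. The velocity stays positive on this interval, and the error grows by a factor close to $e^{a\Theta}$. Thus the constant in Theorem 4.1 must depend on the model class.

## 7 Conclusion

We have shown that on-policy TD with a ReLU network amplifies the value error by at most a constant factor. The constant comes from a compactness argument and is not explicit. We do not claim that the values converge. Infinite state spaces and non-semialgebraic activations, such as tanh and softmax, are not covered.

## A Proof Details of Section 5.2

**Proof of Lemma 5.3.** We work in $\mathbb K[\sqrt{-1}]$, allow complex values of $D$, and put $\lambda(a)=\lambda(|a|)$. At the end we restrict to real elements and take the real part of $D$. Both $Da=O(a)$ and $Da=\lambda(a)a+o(a)$ are preserved by products and quotients. It suffices to alternate the following two steps countably many times.

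*Passing to the algebraic closure.* The derivation extends uniquely. Let $L$ be a maximal intermediate field on which it has the required property, and suppose $L$ is not algebraically closed. Take $z\notin L$ of least degree over $L$, with minimal polynomial $Q_0$. All polynomials of smaller degree split over $L$. So every element of $L(z)$ is a constant times a product of factors $z-b$ with $b\in L$, and it suffices to check these factors.

Given $b$, let $b'$ be the point closest to $z$ among $b$ and the roots of $Q_0'$. Then $b'\in L$. Put $v=z-b'$ and $Q(t)=Q_0(b'+t)=\sum_jq_jt^j$.

Every root $\xi$ of $Q'$ satisfies $|v-\xi|\ge|v|$, so $|v-\xi|\asymp|v|+|\xi|$. Factoring $Q'$ therefore shows that $q_jv^j=O(H)$ for $j\ge1$, where $H=|vQ'(v)|$. The same holds for $j=0$, because $Q(v)=0$. Differentiating $Q(v)=0$ gives
$$Q'(v)\,Dv=-\sum_j(Dq_j)v^j.$$
In the bounded case the right side is $O(H)$, so $Dv=O(v)$. In the weighted case, (4) gives
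$$\sum_j(Dq_j)v^j=\sum_j\big(\lambda(H)-j\lambda(v)\big)q_jv^j+o(H)=-\lambda(v)\,vQ'(v)+o(H),$$
so $Dv=\lambda(v)v+o(v)$.

Finally, $z-b=v+(b'-b)$, and both summands are $O(z-b)$. As in (4), the property passes to $z-b$. This contradicts the maximality of $L$.

*Adjoining a transcendental $y$ to an algebraically closed $L$.* Any value $Dy=\xi$ defines an extension. We only need to check the factors $y-a$ with $a\in L$.

In the weighted case we require
$$|\xi-Da-\lambda(y-a)\cdot(y-a)|\le|y-a|/\nu\qquad(a\in L,\ \nu\in\mathbb N).$$
Given finitely many $a$, let $a_0$ be the one closest to $y$. By (4), the value $\xi=Da_0+\lambda(y-a_0)\cdot(y-a_0)$ satisfies their conditions. Saturation gives a $\xi$ that satisfies all of them.

In the bounded case, if some $a_0$ has $y-a_0=O(y-a)$ for all $a$, take $\xi=Da_0$. Otherwise choose $b_1,b_2,\dots\in L$ with $y-b_{\nu+1}=o(y-b_\nu)$, such that each $a\in L$ has $|y-b_\nu|\le|y-a|$ for some $\nu$. Any finitely many of the conditions
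$$|\xi-Db_{\nu+1}|\le|y-b_\nu|$$
are satisfied by $\xi=Db_{\nu'}$ with $\nu'$ large. By saturation, some $\xi$ satisfies them all. For $a$ and $\nu$ as above,
$$\xi-Da=(\xi-Db_{\nu+1})+D(b_{\nu+1}-a)=O(y-a).\qquad\square$$

**Proof of Lemma 5.4.** Let $z$ be a transcendence basis of $L_0(\theta)$ over $L_0$. It lies in no definable set with empty interior. Hence every definable property of $z$ holds near $z$, and every definable function is $C^1$ near $z$.

An element of $\mathbb K$ is algebraic over $L_0(z)$ exactly when it has the form $h(z)$ with $h$ definable. Differentiating its minimal polynomial gives $D(h(z))=h'(z)Dz$.

Write $\theta=h(z)$. Applying this formula to $h$ and to $f_i\circ h$ proves the first claim. If $\theta$ lies on a definable manifold, then $h$ maps a neighborhood of $z$ into that manifold, which proves the second. $\square$

## B Proof Details of Section 5.3

### B.1 Sheets and Lipschitz fields

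We use two standard consequences of semialgebraic cell decomposition [18]. First, $\dim\partial Z<\dim Z$. Second, every definable set is a finite union of sheets. For the latter, stratify the set into $C^1$ manifolds and split each according to a fine finite cover of the Grassmannian. Cut each part into graphs over the corresponding plane, and repeat on the lower-dimensional remainder.

Let $x=(z,\chi(z))$ lie on a sheet $Z$, with $\operatorname{dist}(x,\partial Z)>2\sigma$. Then the closed ball $\overline B(z,\sigma)$ lies in $U$. Otherwise, lifting a segment up to its first exit from $U$ would give a point of $\partial Z$ within $2\sigma$ of $x$.

It follows that for $x'\in Z$ with $|x'-x|\le\sigma$, the chord $x'-x$ is within $|x'-x|/2$ of $T_xZ$. So, if $\dim Z\ge1$, some unit vector $e\in T_xZ$ satisfies
$$\langle e,x'-x\rangle\ge|x'-x|/2. \tag{5}$$

We also use the following finiteness principle.

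**Theorem B.1 (Fefferman and Shvartsman [20]).** *For each $p$ there are constants $N_p,\Gamma_p$ with the following property. Let $\mathcal F$ map a metric space to nonempty compact convex subsets of $\mathbb R^p$. If every restriction of $\mathcal F$ to at most $N_p$ points has a $C$-Lipschitz selection, then $\mathcal F$ has a $\Gamma_pC$-Lipschitz selection.*

**Proof of Lemma 5.5.** We first find $Z'$ and $C$ for which the required field exists on every set consisting of $x$ and $N_p$ further points.

Suppose no pair $(Z',C)$ works. There are countably many pairs, and enlarging $Z'$ or $C$ shrinks the internal set of failing configurations. By saturation, one configuration $(x,\sigma,e,\theta_1,\dots,\theta_{N_p})$ fails for every real $C$ and satisfies $2\sigma<\operatorname{dist}(x,Z')$ for every definable $Z'$ of dimension less than $j$.

Write $x=(z,\chi(z))$. No nonzero polynomial $g$ over $L_0$ vanishes on any point of $\overline B(z,\sigma)$, since the graph of $\chi$ over its zero set has dimension less than $j$. In particular, the coordinates of $z$ are algebraically independent over $L_0$. We claim that
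$$\sigma|\nabla g(z)|=O(g(z)). \tag{6}$$

To see this, consider $t\mapsto g(z+t\sigma e_i)$ for a coordinate vector $e_i$. Neither it nor any of its derivatives changes sign on $[-1,1]$. Divide it by its largest coefficient in absolute value and take standard parts. This gives a nonzero real polynomial with the same sign property. If that polynomial vanished at $0$ to order $\nu\ge1$, its $(\nu-1)$-th derivative would change sign there. So the constant coefficient is comparable to the largest one, which proves (6).

Define $D$ on $L_0(z)$ by letting $Dz$ be the first $j$ coordinates of $\sigma e$. It is bounded by (6). Extend it by Lemma 5.3 to a real closed field containing the coordinates of all points of the configuration. Lemma 5.4 gives $Dx=\sigma e$, tangency of $D\theta_a$ to $Z$ whenever $\theta_a\in Z$, and
$$\langle\nabla f_i(\theta_a),D\theta_a\rangle=D(f_i(\theta_a))=O(f_i(\theta_a)).$$
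Also $|D\theta_a-D\theta_b|=O(|\theta_a-\theta_b|)$. These statements include the point $\theta_0=x$. So $X(\theta_a)=D\theta_a$ works with some real constant, a contradiction.

Now fix a working pair $(Z',C)$. Let $\mathcal F(\theta)$ be the set of vectors $v$ such that

- $|v-\sigma e|\le C|\theta-x|$,
- $|\langle\nabla f_i(\theta),v\rangle|\le C|f_i(\theta)|$ for all $i$,
- $v\in T_\theta Z$ if $\theta\in Z$.

The transfer of Theorem B.1 gives the required field, after enlarging $C$. $\square$

### B.2 Decomposition of arcs

Start with the sheet $\mathbb K^p$, apply Lemma 5.5, split $Z'$ into sheets, and repeat. The dimension drops at every stage. We obtain a finite list $Z_1,\dots,Z_S=\mathbb K^p$, ordered by dimension, with
$$Z_\beta'\subset Z_1\cup\dots\cup Z_{\beta-1}.$$
Here $Z'=\emptyset$ for a point. Let $C_0\ge1$ be a common constant in Lemma 5.5.

By transfer of compactness, there is a $\zeta>0$ in $\mathbb K$ such that $\zeta|\dot\theta|\le m$ almost everywhere, and $\ell$ changes by at most a factor $2$ between points of the path at distance at most $\zeta$. Put
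$$d^\beta(\theta)=\zeta+\operatorname{dist}(\theta,Z_\beta),\qquad G_\beta=(100C_0)^{S-\beta}.$$

An arc of diameter $\rho$ has *class $\beta$* if $d^{\beta'}\ge G_{\beta'}\rho$ on it for all $\beta'<\beta$. Subarcs inherit the class. Every arc has class $1$, and an arc of class $S+1$ has $\rho\le\zeta$. We prove Lemmas 5.6–5.8 by downward induction on the class.

Each inductive step concerns an arc $I$ of class $\beta$ that is not of class $\beta+1$. Write $Z=Z_\beta$, $d=d^\beta$ and $G=G_\beta$. Then $\zeta<G\rho$, and $d\le2G\rho$ on $I$. The arc is at distance at least $(100C_0-1)G\rho$ from $Z'$.

Put $\theta_0=\theta_-$. Given $\theta_i$, put $d_i=d(\theta_i)$ and follow the arc until it first reaches distance $d_i/(4G)$ from $\theta_i$. Call this point $\theta_{i+1}$. Since $d_i\ge\zeta$, this produces an internal list of $J\ge1$ *full* subarcs, followed by one remaining subarc. Each subarc has diameter at most $d_i/(2G)$, and $d_i/2\le d\le2d_i$ on it. So all of them have class $\beta+1$. Write $T_i,W_i$ for their integrals of $m,w$, and $\Delta$ for the increment from index $i$ to $i+1$.

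Choose internally a nearest point $x_i\in\overline Z$ to each $\theta_i$, and put $y_i=\theta_i-x_i$. With $\sigma=40C_0G\rho$, we have $\operatorname{dist}(x_i,Z')>2\sigma$. Hence
$$x_i\in Z,\qquad y_i\perp T_{x_i}Z,\qquad d_i=\zeta+|y_i|,\qquad |x_i-x_{i'}|\le5G\rho\le\sigma.$$

### B.3 The area bound

**Proof of Lemma 5.6.** In class $S+1$, the integral is $O(\zeta\int_I|\dot\theta|\,dt)=O(T)$.

In the inductive step, the induction hypothesis gives the first of the following two estimates for every full subarc:
$$d_i^2=O(T_i),\qquad \rho|\Delta x_i|=O(T_i). \tag{7}$$
The second is trivial if $Z$ is a point. Otherwise take $e$ from (5) for the pair $x_i,x_{i+1}$. Let $X^*$ be the field of Lemma 5.5 for $(x_i,\sigma,e)$. Since $X^*$ is tangent to $Z$,
$$\begin{aligned}
\langle X^*(x_i),\Delta\theta_i\rangle
&=\sigma\langle e,\Delta x_i\rangle+\langle X^*(x_i)-X^*(x_{i+1}),y_{i+1}\rangle\\
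&\ge(\sigma/2-2C_0G\rho)|\Delta x_i|\ \ge\ \rho|\Delta x_i|.
\end{aligned}$$
On the other hand, comparing $X^*(\theta)$ with $X^*(\vartheta_j)$ in Definition 5.1 gives $|\langle X^*(\theta),\dot\theta\rangle|\le2C_0m$. The induction hypothesis then yields $\langle X^*(\theta_i),\Delta\theta_i\rangle=O(T_i)$. Replacing $X^*(\theta_i)$ by $X^*(x_i)$ costs $O(d_i^2)=O(T_i)$. This proves (7).

By (7), $d_i^2=O(T)$ for all $i\le J$, and
$$|x_i-x_0|^2\le5G\rho\sum_{i'<J}|\Delta x_{i'}|=O(T).$$
Every point of the arc is within $2d_i$ of some $x_i$. Therefore $\rho^2=O(T)$.

Now let $X$ be the given field and put $X_i=X(\theta_i)-X(\theta_0)$. By the induction hypothesis, the integral in the lemma equals
$$\sum_{i<J}\langle X_i,\Delta x_i\rangle+\sum_{i<J}\langle X_i,\Delta y_i\rangle+O(T)+O(\rho^2).$$
The first sum is $O(T)$ by (7). Summation by parts turns the second into
$$\langle X_J,y_J\rangle-\sum_{i<J}\langle\Delta X_i,y_{i+1}\rangle=O(\rho^2)+O\Big(\sum_{i<J}d_i^2\Big)=O(T).\qquad\square$$

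## C Proof Details of the Averaged Euler Identity

**Proof of Lemma 5.7.** Write $[a,b]_D=\frac12\langle Da+Db,b-a\rangle$. We extend derivations by Lemma 5.3 whenever needed.

*Base case.* Let $\rho\le\zeta$ and define the internal quadratic function
$$\Phi(\theta)=\langle D\theta_-,\theta-\theta_-\rangle+\tfrac12\lambda(\zeta)|\theta-\theta_-|^2.$$
Fix a time at which Definition 5.1 and $\zeta|\dot\theta|\le m$ hold, and extend $D$ to the current point $\theta$. For each $j$ separately, extend it further to $\vartheta_j$. By Lemma 5.4, equation (4) and the infinitesimal tolerance,
$$\langle\nabla f_{i_j}(\vartheta_j),D\theta\rangle=D(f_{i_j}(\vartheta_j))+o(\ell)=\lambda(\ell)f_{i_j}(\vartheta_j)+o(\ell).$$
The outer expressions involve $D$ only through the fixed vector $D\theta$, so we may sum over $j$:
$$\langle D\theta,\dot\theta\rangle=-\lambda(\ell)w+o(m).$$
By (4), $D\theta=\nabla\Phi(\theta)+o(\zeta)$. Hence $\frac d{dt}\Phi(\theta)=-\lambda(\ell)w+o(m)$, which is an estimate between internal functions. Integrating it proves the base case, because
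$$[\theta_-,\theta_+]_D-\big(\Phi(\theta_+)-\Phi(\theta_-)\big)=o(\zeta|\theta_+-\theta_-|)=o(T).$$

*One subarc in the inductive step.* Use the decomposition of B.2. For a $\lambda$-derivation $D$ defined at $x_0$, put
$$\Phi(\theta)=\langle Dx_0,\theta-x_0\rangle+\tfrac12\lambda(\rho)|\theta-x_0|^2,\qquad Y_i=\tfrac12\big(|y_{i+1}|^2-|y_i|^2\big).$$
By (4), every extension of $D$ satisfies
$$Dv=\nabla\Phi(v)+o(\rho)\qquad\text{when }|v-x_0|=O(\rho). \tag{8}$$
We claim that every flat full subarc satisfies
$$\Phi(x_{i+1})-\Phi(x_i)+\lambda(d_i)Y_i=-\lambda(\ell)W_i+o(T_i). \tag{9}$$

Put $b=\lambda(d_i)$, and let bars denote averages over the indices $i$ and $i+1$. The vectors $y_i,y_{i+1},\Delta x_i,\Delta\theta_i$ are all $O(d_i)$. So (4) gives
$$[\theta_i,\theta_{i+1}]_D=\langle D\bar x+b\bar y,\ \Delta x_i+\Delta y_i\rangle+o(d_i^2).$$
By (7) and (8), $\langle D\bar x,\Delta x_i\rangle=\Phi(x_{i+1})-\Phi(x_i)+o(T_i)$. Also $\langle\bar y,\Delta y_i\rangle=Y_i$.

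It remains to treat the two cross terms. Lemma 5.4 gives $\langle Dx_i,y_i\rangle=\langle Dx_{i+1},y_{i+1}\rangle=0$. Subtracting these identities gives $\langle D\bar x,\Delta y_i\rangle=-\langle D\Delta x_i,\bar y\rangle$. The cross terms therefore add up to
$$\langle b\Delta x_i-D\Delta x_i,\ \bar y\rangle=o(d_i^2).$$
Since $d_i^2=O(T_i)$, the induction hypothesis gives (9).

*Summing over subarcs.* Let $I$ be flat. Extend $D$ to a countable real closed field $L$ containing $\rho$, one value of $\ell$ on $I$, and the coordinates of $x_0$. Define the internal sequence
$$U_i=\Phi(x_{i+1})-\Phi(x_i)+\lambda(\ell)W_i.$$
By (9), $U_i+\lambda(d_i)Y_i=o(T_i)$. We cannot sum this directly, because $\lambda(d_i)$ need not be internal in $i$.

If $d_i$ is comparable to no element of $L$, we may reset $\lambda(d_i)$ to zero without changing $D$ on $L$, $\Phi$ or $\lambda(\ell)$. For such $i$, (9) also gives $U_i=o(T_i)$.

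Fix a real $\kappa\in(0,1)$, and call $i$ *bad* if $|U_i|>\kappa T_i$. The internal set of bad indices is covered by the countably many sets $\{i:h/\nu\le d_i\le\nu h\}$ with $0<h\in L$ and $\nu\in\mathbb N$. By saturation, finitely many suffice. We may take them to have pairwise incomparable $h_1,\dots,h_q$ and one common $\nu\ge\max(2G,1/\kappa)$. Since $d_i=O(\rho)$, we may also take $h_1=\rho$ and all other $h_a=o(\rho)$.

Define an internal step function $\Lambda$ to be $\lambda(h_a)$ on $[h_a/(2\nu),2\nu h_a]$ and zero elsewhere. Put
$$\psi(v)=\int_0^v\Lambda(\zeta+s)\,s\,ds.$$
Between $d_i$ and $d_{i+1}$, the function $\Lambda$ takes only the values $0$ and $\lambda(d_i)$. If $i$ is bad, it takes only the latter. So
$$\psi(|y_{i+1}|)-\psi(|y_i|)=\pi_i\lambda(d_i)Y_i$$
for some $\pi_i\in[0,1]$, with $\pi_i=1$ for bad $i$. Consequently, for every $i<J$,
$$\big|U_i+\psi(|y_{i+1}|)-\psi(|y_i|)\big|=\big|(1-\pi_i)U_i+\pi_i(U_i+\lambda(d_i)Y_i)\big|\le\kappa T_i. \tag{10}$$
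The left side is internal, so (10) can be summed.

For the boundary terms, the choice of $h_1$ and $\nu$ gives
$$\big|\psi(|y_i|)-\tfrac12\lambda(\rho)|y_i|^2\big|\le(|\lambda(\rho)|+1)\kappa\rho^2.$$
Moreover, (8) and $Dx_i\perp y_i$ give
$$\Phi(\theta_i)=\Phi(x_i)+\tfrac12\lambda(\rho)|y_i|^2+o(\rho^2).$$
Sum (10), and use that $\rho^2=O(T)$ and that $\kappa$ is arbitrary. We obtain
$$\Phi(\theta_J)-\Phi(\theta_0)=-\lambda(\ell)\sum_{i<J}W_i+o(T).$$

By (8), $[a,b]_D=\Phi(b)-\Phi(a)+o(\rho^2)$ for any two points of the arc. Adding the induction hypothesis for the remaining subarc completes the proof. $\square$

## D Proof Details of the TD Flow

**Proof of Lemma 5.8.** In class $S+1$, the claim follows from the choice of $\zeta$.

In the inductive step, put $F=\log\ell$ and $F_i=F(\theta_i)$. By the induction hypothesis and saturation, there is a real $K>0$ such that $F$ rises by at most $K$ from any time to any later time in the same subarc. Suppose the claim fails for $I$. Then $F_J-F_0$ is positive and infinite.

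Let $L\supset L_0$ be a countable real closed field containing $\rho$ and the coordinates of $x_0$. There is an interval $[F_-,F_+]\subset[F_0,F_J]$ of infinite length that is infinitely far from $\log h$ for every positive $h\in L$. Indeed, these are countably many internal requirements, and any finitely many of them can be met.

Call a full subarc *generic* if $F_i$ and $F_{i+1}$ are at finite distance from each other and from $[F_-,F_+]$. A generic subarc is flat, since $F_{i+1}-K\le F\le F_i+K$ on it. Its values of $\ell$ are comparable to no element of $L$.

For every weight $\lambda$ vanishing on $L$, the zero map on $L$ is a $\lambda$-derivation, and the corresponding $\Phi$ is zero. On a generic subarc, (9) therefore reads
$$\lambda(d_i)Y_i=-\lambda(\ell)W_i+o(T_i),\qquad\text{where } W_i\ge cT_i>0. \tag{11}$$
This has three consequences for generic subarcs.

1. **We have $\ell\asymp h\,d_i^{\,q}$ for some positive $h\in L$ and some rational $q\ne0$.** If there were no such relation, we could take $\lambda(d_i)=0$ and $\lambda(\ell)=1$, contradicting (11). The case $q=0$ is excluded because $\ell$ is comparable to no element of $L$.
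2. **For every such pair $(h,q)$, we have $qY_i<0$.** Take $\lambda(\ell)=1$, so that $\lambda(d_i)=1/q$. Since $Y_i$ has the sign of $d_{i+1}-d_i$, the quantity $h\,d^q$ decreases across the subarc.
3. **Consecutive generic subarcs have $Y_i$ of the same sign.** Their values of $\ell$ are comparable, and so are their values of $d$. Hence the same pair $(h,q)$ serves for both.

Consider the internal set of *rising* indices
$$\mathcal R=\{i<J:\ F_i\in[F_-,F_+],\ F_{i+1}\ge F_i\}.$$
All of them are generic. By item 1 and saturation, there are a real $\nu>0$ and finitely many pairs $(h,q)$, say $Q$ of them, such that each $i\in\mathcal R$ satisfies
$$|F_i-\log(h\,d_i^{\,q})|\le\nu \tag{12}$$
for one of these pairs.

Put $a_j=F_-+K+j(2\nu+K+1)$ for $j=0,\dots,Q$. Let $i_Q$ be the first index $i$ with $F_{i+1}>a_Q$. For $j<Q$, let $i_j$ be the last index $i\le i_Q$ with $F_i\le a_j$. Then $i_0<\dots<i_Q$ are rising indices, and
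$$a_j-K<F_{i_j}\le a_j.$$

All subarcs from $i_0$ to $i_Q$ have their endpoint values in $[F_-,a_Q+K]$, so they are generic. By item 3 and internal induction, the sign of $Y_i$ is constant over this range.

Two of the $Q+1$ indices $i_j$ satisfy (12) with the same pair $(h,q)$. By item 2 and the constant sign, $h\,d^q$ decreases from the earlier index to the later one. So $F$ rises by at most $2\nu$ between them. By the choice of the $a_j$, it rises by more than $2\nu+1$. This is a contradiction. $\square$

Lemmas 5.6 and 5.8 complete the proof of Theorem 5.2. We now return to the real numbers.

**Proof of Theorem 4.1.** Apply Theorem 5.2 with $c=(1-\gamma)/(8\sqrt n)$ to the functions
$$f_{s,b}(\theta)=\sqrt{\mu_s}\,\big(B_b(\phi_s;\theta)-V^*(s)\big),\qquad \omega=\big(\phi_s,\sqrt{\mu_s},V^*(s)\big)_{s\le n}.$$
This gives $\varepsilon>0$ and $C_1\ge1$, depending only on the branches, $n$ and $\gamma$.

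In (2), write $g_s$ as a convex combination of gradients of branches equal to $V_\theta(s)$, with coefficients $\pi_{s,b}$. Put $u_{s,b}=\pi_{s,b}\sqrt{\mu_s}\,(AE_\theta)(s)$ and $\vartheta_{s,b}=\theta$. Then $\dot\theta=-\sum u_{s,b}\nabla f_{s,b}$. For the branches used, (1) gives
$$|f_{s,b}|\le\mathcal E,\qquad \sum|u_{s,b}|\le2\sqrt n\,\mathcal E,\qquad w=\langle AE_\theta,E_\theta\rangle_\mu\ge(1-\gamma)\mathcal E^2. \tag{13}$$
So, wherever $\mathcal E>0$, the flow is a gradient path with $\ell=2\mathcal E$ and $w\ge2cm$.

Let $R>\mathcal E(\theta(0))$ and suppose $\mathcal E(\theta(t))>R$. Apply part (b) from the last earlier time at which $\mathcal E=R$. This gives $\mathcal E(\theta(t))\le C_1R$. Letting $R$ decrease to $\mathcal E(\theta(0))$ proves the first bound.

For the second bound, take the constant function $\ell=C_1R$. Then $m\le2\sqrt n\,C_1^2R^2$, and part (a) gives
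$$|\theta(t)-\theta(0)|^2\le2\sqrt n\,C_1^3R^2t.$$
Again let $R$ decrease to $\mathcal E(\theta(0))$.

The right side of (2) is upper semicontinuous with nonempty compact convex values, so local solutions exist. The second bound prevents blow-up in finite time. $\square$

## E Proof Details of TD(0)

**Proof of Theorem 4.2.** Keep $f_{s,b}$, $c$, $\varepsilon$ and $C_1$ from Appendix D. Here $O(\cdot)$ hides deterministic constants independent of $k$ and $k_0$. The symbol $o(1)$ denotes quantities that tend to zero uniformly as $k_0\to\infty$.

Let $\bar k$ be the first $k$ with $\mathcal E(\theta_k)>2C_1R$ or $|\theta_k|>k^{1/(8N)}$. We show that $\bar k=\infty$ with probability $1-o(1)$.

*Growth of the weights.* For $k<\bar k$, the TD error is $O(1)$. On the unit ball around $\theta_k$, all branch gradients are $O(k^{1/8})$. Hence so is the Lipschitz constant of the continuous selection $V$. Since $\alpha\ge7/8$, the step has length $O(k^{-3/4})$.

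For large $k_0$, the polygon through the iterates up to $\bar k$ is therefore a gradient path with tolerance $\varepsilon$. Here each step takes unit time, $\vartheta_j=\theta_k$, $\ell=2C_1R$ and $m=O(\eta_k)$. Theorem 5.2(a) gives, for finite $k\le\bar k$,
$$|\theta_k-\theta_{\rm init}|^2=O\Big(\sum_{j\le k}j^{-\alpha}\Big)=O\big(k^{1/(8N)}\log k\big).$$
So the condition on $|\theta_k|$ is never triggered. If $\bar k<\infty$, then $\mathcal E(\theta_{\bar k})>2C_1R$.

*Removing the noise.* Put
$$\xi_k=\gamma\big(V_{\theta_k}(s_{k+1})-(PV_{\theta_k})(s_k)\big)g_k\,\mathbf 1_{k<\bar k}.$$
These are martingale differences, and
$$\sum_{k\ge k_0}k^{2/5}\eta_k^2\,\mathbb E|\xi_k|^2=O\Big(\sum_{k\ge k_0}k^{-11/10}\Big)=o(1).$$
The series $\sum_kk^{1/5}\eta_k\xi_k$ thus converges almost surely. By Doob's inequality, all its partial sums have norm at most $1/2$ with probability $1-o(1)$. On this event, summation by parts gives $|\sum_{j\ge k}\eta_j\xi_j|\le k^{-1/5}$ for all $k$.

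Define $\tilde\theta_k=\theta_k+\sum_{j\ge k}\eta_j\xi_j$. For $k<\bar k$,
$$\tilde\theta_{k+1}-\tilde\theta_k=-\eta_k\,(AE_{\theta_k})(s_k)\,g_k. \tag{14}$$

*Averaging over blocks.* Split time into blocks $[k_b,k_{b+1})$ with $k_{b+1}=k_b+\lceil\sqrt{k_b}\rceil$. By irreducibility, $\mathbf 1_s-\mu_s=(I-P)h_s$ for some function $h_s$. The centered number of visits to $s$ in a block is therefore a martingale with bounded increments, plus a bounded term.

Apply Azuma's inequality and a union bound over states and blocks. With probability $1-o(1)$, the frequency of every state $s$ in every block $b$ is within $k_b^{-1/8}$ of $\mu_s$. We work on this event and the previous one.

Within a block, up to time $\bar k$, all the points $\theta_k$ and $\tilde\theta_k$ lie within $O(k_b^{-1/5})$ of each other. Since $k_b^{1/8-1/5}=o(1)$, the predictions vary by $o(1)$ on their convex hull.

*Excluding an excursion.* Suppose $\bar k<\infty$, and let $k'$ be the last earlier index with $\mathcal E(\theta_{k'})\le R$. The error changes by $o(1)$ per block, so $[k',\bar k]$ contains complete blocks. Join the points $\tilde\theta_{k_b}$ across all these blocks by segments, each traversed in unit time. The resulting curve has error at least $R-o(1)$ throughout. It starts with error at most $R+o(1)$ and ends with error at least $2C_1R-o(1)$.

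On each segment, the velocity is the sum of (14) over the block. Expand each $g_k$ into branch gradients at $\vartheta_j=\theta_k$, and take $\ell=2\mathcal E$. By the preceding estimates, this is a gradient path with tolerance $\varepsilon$ for large $k_0$.

Let $H$ be the sum of the step sizes in the block. These step sizes agree up to a factor $1+o(1)$. Using the state frequencies and (1), as in (13), we get
$$w\ge H\big((1-\gamma)\mathcal E^2-o(1)\big),\qquad m\le H\big(4\sqrt n\,\mathcal E^2+o(1)\big).$$
Hence $w\ge cm$. Theorem 5.2(b) now gives $2C_1R-o(1)\le C_1(R+o(1))$, which is false for large $k_0$. So $\bar k=\infty$ on both events, and the theorem holds with $C=2C_1$. $\square$
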